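# The Sample Complexity of Comparing Autoregressive Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how long two time series must be to decide whether they follow the same vector autoregressive (VAR) model. The models are stationary, centered and Gaussian, of order $p$ and dimension $d\ge2$. Their coefficients and noise covariances are unknown, and no norm or condition number is assumed bounded. If distinct models are separated by a Bhattacharyya rate $\varepsilon^2\le1$, the minimax length is
$$\frac{\sqrt p\,d}{\varepsilon^2}+\min\Big(\ell,\ \frac{p^2d^2}{\varepsilon^2}\Big),$$
where $\ell\in[4pd,\infty]$ bounds a memory parameter that depends only on the poles. For estimation, the first term becomes $pd^2/\varepsilon^2$ and the second is unchanged. Comparison thus costs the square root of the number of parameters when memory is short, and as much as estimation when it is long. A limit of the autoregressive kernel of Cuturi and Doucet attains the rate $p^2d^2/\varepsilon^2$ on all stable models. For fixed order and two series per model, we also determine the conditioning under which series shorter than their dimension can be compared.

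## 1 Introduction

Clustering and classifying time series both rest on deciding whether two recordings come from the same dynamics. Model-based methods usually fit each series and then compare the fits. Cuturi and Doucet (2011) proposed to skip the fit. Their autoregressive kernel averages a product of two likelihoods over all VAR models, and they argue that it can compare dynamics which could not be estimated. Their evidence is an experiment with series of length 10 in dimension 1000. This raises a general question: when is comparing two dynamics easier than estimating them, and by how much?

Classical work measures the difference between Gaussian processes by their Bhattacharyya or Chernoff rate, with the models fixed and the length growing (Kazakos and Papantoni-Kazakos, 1980; Kakizawa et al., 1998). Daskalakis et al. (2018) use the analogous rate for finite-sample tests of symmetric Markov chains. For independent data, covariance matrices can be tested with fewer samples than are needed to estimate them (Li and Chen, 2012; Cai and Ma, 2013). For dynamical systems there are kernel tests (Solowjow et al., 2020), clustering methods (Hsu et al., 2020; Chen and Poor, 2022) and change-point tests (Enikeeva et al., 2023). Their guarantees involve mixing, conditioning or other constants of the system. Bounds for estimation from one trajectory likewise involve Gramians or norms of powers of the transition matrix (Simchowitz et al., 2018; Sarkar and Rakhlin, 2019; Jedra and Proutiere, 2020; Zhou and Tu, 2026).

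We answer the question, up to logarithms, for stationary Gaussian VAR models of any order in dimension $d\ge2$, at any separation $\varepsilon^2\le1$. The answer depends on one further quantity, a bound $\ell\ge4pd$ on how strongly the poles cluster near the unit circle.

| Memory $\ell$ | Comparison | Estimation |
|---|---|---|
| below $\sqrt p\,d/\varepsilon^2$ | $\sqrt p\,d/\varepsilon^2$ | $pd^2/\varepsilon^2$ |
| from $\sqrt p\,d/\varepsilon^2$ to $pd^2/\varepsilon^2$ | $\ell$ | $pd^2/\varepsilon^2$ |
| from $pd^2/\varepsilon^2$ to $p^2d^2/\varepsilon^2$ | $\ell$ | $\ell$ |
| above $p^2d^2/\varepsilon^2$ | $p^2d^2/\varepsilon^2$ | $p^2d^2/\varepsilon^2$ |

Memory enters additively, and its cost stays bounded however close the poles are to the circle. In the worst case that cost exceeds the parametric rate $pd^2/\varepsilon^2$ by a factor $p$.

Section 2 states this result. Section 3 treats short memory with a debiased statistic. Section 4 treats arbitrary stable models, through a likelihood bound whose constants do not depend on the model. Section 5 proves the lower bounds. Section 6 considers series shorter than their dimension.

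## 2 Comparing VAR Models

This section defines the distance between models and their memory, and states the main theorem. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and product. The symbol $\int$ denotes the mean over $\omega\in[0,2\pi]$.

### 2.1 The Bhattacharyya Rate

Put $m=pd$. A model $\theta=(A,V)$, with $A=[A_1,\dots,A_p]\in\mathbb R^{d\times m}$ and $V\succ0$, is the recursion
$$x_t=As_t+\xi_t,\qquad s_t=(x_{t-1},\dots,x_{t-p}),\qquad \xi_t\ \text{i.i.d.}\ \mathcal N(0,V).$$
Let $a(\zeta)=I-\sum_iA_i\zeta^i$ and $\det a(\zeta)=\prod_{i=1}^m(1-\lambda_i\zeta)$. The $\lambda_i$ are the *poles*, and $\theta$ is *stable* if all $|\lambda_i|<1$.

Write $z_t=(s_t,x_t)$. Let $\Omega(\omega)$ stack the blocks $e^{\mathrm i\omega}I,\dots,e^{\mathrm ip\omega}I,I$, and set
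$$R_\theta=[-A,I]^TV^{-1}[-A,I],\qquad Q_\theta=\Omega^*R_\theta\Omega .$$
For a stable model in its stationary regime, $x_t$ has spectral density $Q_\theta^{-1}$ and $z_t$ has spectral density $F=\Omega Q_\theta^{-1}\Omega^*$. We write $\Sigma$ and $\Gamma$ for the covariances of $z_t$ and $s_t$.

The *Bhattacharyya rate* is
$$B(\theta,\theta')=\frac12\int\Big[\log\det\frac{Q_\theta+Q_{\theta'}}2-\frac12\log\det Q_\theta-\frac12\log\det Q_{\theta'}\Big].$$
For stable models this is the limiting Bhattacharyya distance per observation (Kazakos and Papantoni-Kazakos, 1980). We use the same formula for unstable models, which may arise as estimates. The square root of the bracket is a metric on Hermitian positive definite matrices (Sra, 2016), so $\sqrt B$ satisfies the triangle inequality.

Jensen's formula gives
$$\int\log\det Q_\theta\ge-\log\det V,\quad\text{with equality if $\theta$ is stable.}\tag{1}$$
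Let $\theta$ be stable and $\theta'$ arbitrary. Combining (1), $\log x\le x-1$ and $\int\operatorname{tr}Q_{\theta'}Q_\theta^{-1}=\langle R_{\theta'},\Sigma\rangle$ gives
$$4B(\theta,\theta')\le\operatorname{tr}(V'^{-1}V)-d-\log\det(V'^{-1}V)+\operatorname{tr}V'^{-1}(A-A')\Gamma(A-A')^T.\tag{2}$$
The right side is unchanged when both regressions are rewritten after an invertible block lower triangular transformation of $(s_t,x_t)$.

### 2.2 Memory and the Main Theorem

**Definition 1.** The *memory* of a stable model is
$$\ell(\theta)=\max_\omega\sum_{i=1}^m\frac{1-|\lambda_i|^2}{|1-\lambda_ie^{\mathrm i\omega}|^2}.$$
The class $\Theta_\ell$ consists of the stable models with $\ell(\theta)\le\ell$.

Each summand has mean one, so $\ell(\theta)\ge m$. The class $\Theta_\infty$ contains every stable model.

The transition matrix $\mathbf A$ of the Markov chain $z_t$ has as eigenvalues the poles and $d$ zeros, and $\mathbb Ez_{t+h}z_t^T=\mathbf A^h\Sigma$ for $h\ge0$. The Fourier coefficients of $\operatorname{tr}\Sigma^{-1}F$ are therefore $\operatorname{tr}\mathbf A^{|h|}$. Summing the series gives
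$$\operatorname{tr}\Sigma^{-1}F(\omega)\le\ell(\theta)+d\le2\ell(\theta).\tag{3}$$

Observe two independent stationary series of equal length from $\theta,\theta'\in\Theta_\ell$. Let $n_{\rm cmp}$ be the least length at which some test distinguishes $\theta=\theta'$ from $B(\theta,\theta')\ge\varepsilon^2$, with both error probabilities at most $1/10$ uniformly over the class. Let $n_{\rm est}$ be the least length at which some estimator based on one series has $B(\hat\theta,\theta)\le\varepsilon^2$ with probability at least $9/10$ for every $\theta\in\Theta_\ell$.

**Theorem 1.** *Let $d\ge2$, $p\ge1$, $0<\varepsilon\le1$ and $4pd\le\ell\le\infty$. Put $\mu=\min(\ell,p^2d^2/\varepsilon^2)$ and $L=\log(2pd/\varepsilon)$. Then*
$$c\Big(\frac{\sqrt p\,d}{\varepsilon^2}+\frac\mu{L^4}\Big)\le n_{\rm cmp}\le C\Big(\frac{\sqrt p\,d}{\varepsilon^2}+\mu L^3\Big),$$
$$c\Big(\frac{pd^2}{\varepsilon^2}+\frac\mu{L^4}\Big)\le n_{\rm est}\le C\Big(\frac{pd^2}{\varepsilon^2}+\mu L^2\Big).$$

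**Remark 1.** The same bounds hold, with $\ell=2pd/\gamma$, for the class of models whose poles have modulus at most $1-\gamma$, where $0<\gamma\le1/2$. That class lies in $\Theta_\ell$ and contains all the models used in Section 5.

In Sections 3 and 4 a series is indexed as $\mathbf x=(x_{1-p},\dots,x_n)$ with $n\ge2$, and
$$X=[s_1,\dots,s_n],\qquad Y=[x_1,\dots,x_n],\qquad Z=[z_1,\dots,z_n],\qquad G=ZZ^T.$$
Primes refer to the second series.

## 3 Models of Short Memory

We show that second moments concentrate once the length exceeds the memory by logarithmic factors. We then use this to build nearly unbiased estimates of $(A,V)$, which can be compared while each is still inaccurate.

### 3.1 Concentration of Second Moments

**Lemma 1.** *Let $(w_t)$ be a centered stationary Gaussian sequence with identity covariance, whose spectral density satisfies $\operatorname{tr}F\le\ell$. Let $W=[w_1,\dots,w_n]$. If $n\ge\ell$ and $r\ge2\log(2n)$, then $\|WW^T/n-I\|\le Cr\sqrt{\ell/n}$ with probability at least $1-e^{-r}$.*

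*Proof.* Let $\beta$ be the $L^r$ norm of $\|WW^T-nI\|$, and let $W'$ be an independent copy of $W$. The matrices $(W\pm W')/\sqrt2$ are again independent copies. By Jensen's inequality, $\beta$ is thus at most twice the $L^r$ norm of $\|M\|$, where $M=WW'^T$.

Given $W'$, the matrix $M$ is centered Gaussian. With $\hat w(\omega)=\sum_tw'_te^{\mathrm it\omega}$,
$$\mathbb E[M^TM\mid W']\preceq\ell\,W'W'^T,\qquad\mathbb E[MM^T\mid W']=\int\|\hat w\|^2F\preceq\max_\omega\|\hat w\|^2\,I .$$
The first bound holds because $\mathbb EW^TW$ is Toeplitz with symbol $\operatorname{tr}F$. Also $\mathbb E\|\hat w(\omega)\|^2\le n\ell$. By Bernstein's inequality for polynomials, $\max\|\hat w\|$ is at most twice its maximum on $8n$ equispaced points, so its $L^r$ norm is at most $C\sqrt{rn\ell}$.

A centered Gaussian $K\times K$ matrix whose two second moments have norm at most $\sigma^2$ satisfies $\mathbb P(\|M\|\ge t)\le2Ke^{-t^2/2\sigma^2}$ (Tropp, 2012, Theorem 1.5). Here $K\le\ell\le n$, so
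$$\beta\le C\sqrt r\,\big(\sqrt{\ell(n+\beta)}+\sqrt{rn\ell}\big).$$
Hence $\beta\le Cr\sqrt{n\ell}$, and Markov's inequality concludes. ∎

**Proposition 2.** *If $\mathbf x$ is stationary from $\theta\in\Theta_\ell$ and $n\ge C\ell\log^2n$, least squares satisfies $B(\hat\theta,\theta)\le Cdm/n$ with probability at least $0.9$.*

*Proof.* We evaluate (2) in block triangular coordinates in which $\Sigma=I$, so that $A=0$ and $V=I$. By (3) and Lemma 1, $\|G/n-I\|\le1/2$ with probability $0.99$. Then $\hat A=YX^T(XX^T)^{-1}$ has norm at most one, and $\hat V=(YY^T-\hat AXY^T)/n$ has spectrum in $[1/2,3/2]$. By (2),
$$B\le C\big(\|\hat A\|_F^2+\|\hat V-I\|_F^2\big)\le Cn^{-2}\big(\|YX^T\|_F^2+\|YY^T-nI\|_F^2\big).$$
The last two matrices are sums of martingale differences. Their squared norms have means $ndm$ and $nd(d+1)$, and Markov's inequality applies. ∎

### 3.2 A Debiased Statistic

The product of two estimates of a difference is a standard test statistic. We use it in the following form.

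**Lemma 2.** *Let $\Delta\in\mathbb R^D$ be fixed. Suppose that $\mathbb E\langle\Lambda,\eta_1\rangle^2$ and $\mathbb E[\langle\Lambda,\eta_2\rangle^2\mid\eta_1]$ are at most $v\|\Lambda\|^2$ for all $\Lambda$. Then, with probability at least $0.99$,*
$$\big|\langle\Delta+\eta_1,\Delta+\eta_2\rangle-\|\Delta\|^2\big|\le\tfrac12\|\Delta\|^2+Cv\sqrt D .$$

*Proof.* We have $\mathbb E\langle\Delta,\eta_j\rangle^2\le v\|\Delta\|^2$ and $\mathbb E\langle\eta_1,\eta_2\rangle^2\le v^2D$. Apply Markov's inequality and the arithmetic-geometric mean inequality. ∎

Lemma 2 requires the whole bias vector to be no larger than the noise in one coordinate. We achieve this with a block version of online decorrelation (Deshpande et al., 2018).

Let $N=\lfloor n/10\rfloor$ and $J=\lceil\log_2n\rceil$. Cut time into a pilot block of length $N$, followed by two rounds. A round consists of consecutive blocks $I_0,\dots,I_J$ of lengths $n_0=N$ and $n_i=\lceil N(2^{-i}+1/J)\rceil$. The test has four steps.

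1. Choose a lower triangular $W$ such that $Wz_t$ has identity empirical second moment on the pilot block of $\mathbf x$. Apply this $W$ to both series, and write $Wz_t=(u_t,y_t)\in\mathbb R^m\times\mathbb R^d$.

2. Say that a block *passes* if the empirical second moment of $(u_t,y_t)$ on it is within $1/4$ of $I$ in operator norm. Reject if any block of either series fails.

3. For each series and round, let $U_i,Y_i$ collect the $u_t,y_t$ of block $I_i$. Put $M_0=I$, $M_i=(I-U_iU_i^T/n_i)M_{i-1}$ and
$$\hat A=\sum_{i=1}^J\frac1{n_i}Y_iU_i^TM_{i-1},\qquad\hat V=\frac1N(Y_0-\hat AU_0)Y_0^T .$$

4. Let $\hat\Delta_j=[\hat A-\hat A',\hat V-\hat V']$ in round $j$. Reject if $\langle\hat\Delta_1,\hat\Delta_2\rangle>C_0\sqrt{dm}/n$.

**Theorem 3.** *For a suitable absolute constant $C_0$, this test has both error probabilities at most $1/10$ for stationary series from $\Theta_\ell$, provided $n\ge C(\ell\log^3n+\sqrt{dm}/\varepsilon^2)$.*

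*Proof.* Every block has length at least $cn/\log n$. By Lemma 1, with probability $0.99$ every block of each series has empirical second moment between $0.95$ and $1.05$ times that series' covariance. On this event all blocks pass if $\theta=\theta'$. On the same event, under either hypothesis, the passing of all blocks implies
$$\tfrac12I\preceq W\Sigma W^T\preceq2I,\qquad\tfrac12I\preceq W\Sigma'W^T\preceq2I.\tag{4}$$

Condition on both series up to the end of the pilot block, and assume (4). In the new coordinates $y_t=\tilde Au_t+\tilde\xi_t$, with noise covariance $\tilde V$. By (4), $\|\tilde A\|\le4$ and $\frac12I\preceq\tilde V\preceq2I$, and likewise for $\mathbf x'$. With $\Delta=[\tilde A-\tilde A',\tilde V-\tilde V']$, inequality (2) gives $B(\theta,\theta')\le C\|\Delta\|_F^2$.

Fix a series and a round, and let $H=U_0Y_0^T/N$. The terms $U_iU_i^TM_{i-1}/n_i=M_{i-1}-M_i$ telescope, so
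$$[\hat A,\hat V]-[\tilde A,\tilde V]=\sum_tD_t-\tilde AM_J[I,-H],$$
where
$$D_t=\begin{cases}N^{-1}\big[0,\ \tilde\xi_t\tilde\xi_t^T-\tilde V+\tilde\xi_t(\tilde Au_t)^T\big],&t\in I_0,\\[2pt] n_i^{-1}\,\tilde\xi_tu_t^TM_{i-1}[I,-H],&t\in I_i,\ i\ge1.\end{cases}$$

Keep $D_t$, for $t\in I_i$, only if the earlier blocks of the round have passed and $\sum_{t'\in I_i,\,t'\le t}u_{t'}u_{t'}^T\preceq\frac54n_iI$. Keep the term containing $M_J$ only if the whole round has passed. Nothing is discarded when all blocks pass.

Since $u_t$ is known at time $t-1$, the retained $D_t$ are martingale differences. In retained terms $\|H\|\le1/4$ and $\|M_i\|\le4^{-i}$. For any $\Lambda$ determined before the round, the conditional second moment of $\langle\Lambda,\sum D_t\rangle$ is therefore at most
$$C\|\Lambda\|_F^2\Big(\frac1N+\sum_{i\ge1}\frac{16^{1-i}}{n_i}\Big)\le\frac Cn\|\Lambda\|_F^2 .$$
The retained term containing $M_J$ has Frobenius norm at most $C\sqrt d\,4^{-J}\le C/n$.

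Lemma 2 now applies to the retained errors, with $v=C/n$ and $D\le2dm$. For a suitable $C_0$, with conditional probability $0.99$, either some block fails or
$$\big|\langle\hat\Delta_1,\hat\Delta_2\rangle-\|\Delta\|_F^2\big|\le\tfrac12\|\Delta\|_F^2+C_0\sqrt{dm}/n .$$
Under the null hypothesis $\Delta=0$. Under the alternative $\|\Delta\|_F^2\ge c\varepsilon^2>4C_0\sqrt{dm}/n$. ∎

## 4 The Autoregressive Kernel on Arbitrary Stable Models

When memory is long, $G$ need not be close to any deterministic matrix. We show that it can still be located accurately from a noisy observation carrying only $O(m^2\log^2n)$ nats of information. This is enough to control the likelihood of all competing models at once.

### 4.1 A Limit of the Kernel

Up to a constant, the log-likelihood given the initial state is
$$\mathcal L_\theta(G)=-\tfrac n2\log\det V-\tfrac12\langle R_\theta,G\rangle .$$
For $G\succ0$ let $v(G)=\log\det G-\log\det G_{11}$, where $G_{11}$ is the leading $m\times m$ block. Least squares maximizes $\mathcal L_\theta(G)$, with value $-\frac n2(v(G/n)+d)$. Define
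$$\varphi_\infty(\mathbf x,\mathbf x')=v\Big(\frac{G+G'}2\Big)-\frac{v(G)+v(G')}2 .$$
Then $n\varphi_\infty$ is the classical log-likelihood ratio
$$n\varphi_\infty=\max_\vartheta\mathcal L_\vartheta(G)+\max_\vartheta\mathcal L_\vartheta(G')-\max_\vartheta\big[\mathcal L_\vartheta(G)+\mathcal L_\vartheta(G')\big].\tag{5}$$

**Remark 2.** Let $k$ be the kernel of Cuturi and Doucet with $\lambda$ degrees of freedom. Their determinant formula shows that $\varphi_\infty$ is the limit, as $t,\lambda\to\infty$, of
$$-\frac2{1+\lambda}\log\frac{k(t\mathbf x,t\mathbf x')}{\sqrt{k(t\mathbf x,t\mathbf x)\,k(t\mathbf x',t\mathbf x')}} .$$
Our arguments use neither positive definiteness nor infinite divisibility of $k$.

### 4.2 A Uniform Szegő Inequality

Fix a stable $\theta$ and write $R=R_\theta$, $Q=Q_\theta$. Call $(s_1,s_{n+1})$ the *boundary* of a series and $(x_1,\dots,x_{n-p})$ its *interior*. Let $\mathsf T(R)$ be the matrix of the quadratic form $\langle R,G\rangle$ on series with zero boundary. It is positive definite. For real $P\succeq0$ define
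$$\mathcal D(P)=\log\frac{\det\mathsf T(R+P)}{\det\mathsf T(R)},\qquad\psi=\log\frac{\det(Q+\Omega^*P\Omega)}{\det Q},\qquad\bar\psi=\int\psi .$$
Note that $0\le\psi\le\operatorname{tr}PF$. Put $\omega_j=2\pi j/n$ for $j\in\mathbb Z/n\mathbb Z$.

**Lemma 3.** *Let $n\ge3m$. For any set $E$ of indices, with $h=|E|+2m$,*
$$\sum_{j\notin E}\psi(\omega_j)\ge(n-h)\bar\psi-Cmh\log n.\tag{6}$$
*Moreover,*
$$(n-3m)\bar\psi-Cm^2\log n\le\mathcal D(P)\le n\bar\psi.\tag{7}$$

*Proof.* Both determinants in $\psi$ are positive trigonometric polynomials of degree at most $m$. By Fejér–Riesz factorization, $\psi-\bar\psi$ is a sum of $2m$ terms $\pm2\log|1-\alpha e^{\mathrm i\omega}|$ with $|\alpha|<1$. For each $\alpha$, add to $E$ an index $j_0$ minimizing $|1-\alpha e^{\mathrm i\omega_j}|$. This can only decrease the left side of (6).

Let $\nu=\alpha e^{\mathrm i\omega_{j_0}}$, so that $\nu=0$ or $|\arg\nu|\le\pi/n$. Then
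$$\prod_{j\ne j_0}|1-\alpha e^{\mathrm i\omega_j}|=\frac{|1-\nu^n|}{|1-\nu|}\in[1/4,n].$$
The lower bound is immediate if $|\nu|^n<1/2$. Otherwise it follows by comparing terms in $|1-re^{\mathrm i\beta}|^2=(1-r)^2+4r\sin^2(\beta/2)$. Every factor of the product lies in $[1/n,2]$. The sum of $\log|1-\alpha e^{\mathrm i\omega_j}|$ outside the enlarged set thus has absolute value at most $Ch\log n$. This proves (6).

For any shift $\phi$, Parseval's identity at the frequencies $\omega_j+\phi$ represents the complexified forms $\mathsf T(R)$ and $\mathsf T(R+P)$ as restrictions of
$$\bigoplus_jQ(\omega_j+\phi)\quad\text{and}\quad\bigoplus_j(Q+\Omega^*P\Omega)(\omega_j+\phi)$$
to one subspace of codimension $m$. The generalized eigenvalues of the two pairs are at least one, and they interlace. Hence $\mathcal D(P)\le\sum_j\psi(\omega_j+\phi)$, and averaging over $\phi$ gives the upper bound in (7).

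At $\phi=0$, interlacing shows that $\mathcal D(P)$ is at least the sum of the logarithms of all but the $m$ largest eigenvalues. Those $m$ eigenvalues belong to at most $m$ frequencies, so (6) gives the lower bound. ∎

### 4.3 A Lower Bound on the Second Moment Matrix

The next lemma finds a noise covariance $P^{-1}$ that is small relative to $G$, yet large enough that a noisy copy of the series reveals little. The reweighting in its proof is in the spirit of Cohen et al. (2015).

**Lemma 4.** *Let $n\ge Cm\log n$, and condition on any value of the boundary. There is a deterministic $P\succ0$ such that $\mathcal D(P)\le Cm^2\log^2n$ and $G\succeq P^{-1}/5$ with probability at least $0.999$.*

*Proof.* The standardized noise sequences of series with zero boundary form a subspace of codimension $m$ in $\mathbb R^{nd}$. Let $\Pi$ project onto its orthogonal complement. The conditioned series is its mean plus a zero-boundary series with standardized noise $g-\Pi g$, where $g$ is standard Gaussian.

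Take unitary discrete Fourier transforms in time. Then $G=\sum_j\hat z_j\hat z_j^*$, where
$$\hat z_j=\mu_j+H_j(\hat g_j-e_j),\qquad H_j=\Omega(\omega_j)\,a(e^{\mathrm i\omega_j})^{-1}V^{1/2}.$$
Here $\mu_j$ is deterministic, $H_jH_j^*=F(\omega_j)$, and $e_j$ is the transform of $\Pi g$. In particular $\sum_j\mathbb E\|e_j\|^2=m$.

Let $\tau=C_1\log n$ with $C_1$ large, and let $E_0=\{j:\mathbb E\|e_j\|^2>1/\tau\}$. Then $|E_0|\le\tau m$. By Gaussian tails, $\|e_j\|^2\le1/100$ for all $j\notin E_0$, except with probability $2ne^{-\tau/400}$.

*Choice of $P$.* Put $\Sigma_j=F(\omega_j)+\mu_j\mu_j^*$. Choose a real $P\succ0$ minimizing
$$\sum_{j\notin E_0}\log(1+\tau\operatorname{tr}P\Sigma_j)-\tau\log\det P .$$
To see that a minimizer exists, note that for a unit vector $u$ the polynomial $u^T\Omega$ vanishes at no more than $p$ frequencies. By compactness, there is $c_{\theta,n}>0$ such that $\operatorname{tr}P\Sigma_j\ge c_{\theta,n}\|P\|$ for all but $p$ indices. Since $n-\tau m-p>\tau(m+d)$, the sublevel sets are compact.

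Write $t_j=\operatorname{tr}P\Sigma_j$ and $w_j=1/(1+\tau t_j)$. The first-order condition and the symmetry $\Sigma_{-j}=\overline{\Sigma_j}$ give
$$\sum_{j\notin E_0}w_j\Sigma_j=P^{-1},\qquad\sum_{j\notin E_0}w_jt_j=m+d\le2m .$$

*The bound on $\mathcal D(P)$.* Let $E=E_0\cup\{j:t_j>1/\tau\}$. The last identity gives $|E|\le5\tau m$ and $\sum_{j\notin E}t_j\le4m$. Since $\psi(\omega_j)\le t_j$, (6) yields $n\bar\psi\le Cm^2\log^2n$, and (7) applies.

*The bound on $G$.* Let $\gamma_j=P^{1/2}(\mu_j+H_j\hat g_j)$. Group the terms $w_j\gamma_j\gamma_j^*$, $j\notin E_0$, by the sets $\{j,-j\}$. This gives independent positive semidefinite matrices $S_i$ with $\sum\mathbb ES_i=I$. Any Gaussian vector satisfies $\mathbb E\|\gamma\|^4\le3(\mathbb E\|\gamma\|^2)^2$. By Cauchy–Schwarz and $w_jt_j\le1/\tau$, it follows that $\sum\mathbb ES_i^2\preceq(6/\tau)I$.

The matrix Laplace bound (Tropp, 2012, Theorem 3.6) states that, for $s>0$,
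$$\mathbb P\Big(\lambda_{\min}\big(\textstyle\sum S_i\big)\le\tfrac12\Big)\le e^{s/2}\operatorname{tr}\exp\Big(\textstyle\sum\log\mathbb Ee^{-sS_i}\Big).$$
With $e^{-x}\le1-x+x^2/2$ and $s=\tau/12$, the right side is at most $2me^{-\tau/48}$.

Finally use $w_j\le1$ and $(x-y)(x-y)^*\succeq\frac12xx^*-yy^*$. Outside the two exceptional events they give $G\succeq(\frac14-\frac1{100})P^{-1}$. ∎

### 4.4 A Uniform Likelihood Bound

**Proposition 4.** *Let $\theta$ be stable, let the initial state be arbitrary, and let $n\ge Cm\log n$. With probability at least $0.99$, $G\succ0$ and every model $\vartheta$, stable or not, satisfies*
$$\mathcal L_\vartheta(G)-\mathcal L_\theta(G)\le-nB(\theta,\vartheta)+Cm^2\log^2n .$$

*Proof.* Let $\chi$ be the minimum of $\langle R,G\rangle$ over interiors, with the boundary held at its observed value. It is the squared norm of the projection of the standardized noise by $\Pi$, so it has a $\chi^2_m$ law. Condition on a boundary with $\chi\le1000m$, which excludes probability at most $0.001$.

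*Step 1: one competitor.* Fix $\vartheta$. Write $B=B(\theta,\vartheta)$ and $h=\int\log\det(Q_\vartheta Q^{-1})$. By (1), $\log\det V-\log\det V_\vartheta\le h$. The interior has conditional density
$$(2\pi)^{-(n-p)d/2}\det\mathsf T(R)^{1/2}\exp\big(\tfrac12\chi-\tfrac12\langle R,G\rangle\big).$$
Since $\langle R+R_\vartheta,G\rangle\ge0$, Gaussian integration gives
$$\log\mathbb E\,e^{(\mathcal L_\vartheta-\mathcal L_\theta)/2}\le\tfrac n4h+\tfrac12\chi-\tfrac12\big[\mathcal D(R_\vartheta)-(n-p)d\log2\big].$$

For $P=R_\vartheta$ we have $\bar\psi=d\log2+2B+h/2$. Also $\bar\psi\ge h$, so $h\le4B+2d$. By (7), the right side above is at most
$$-(n-3m)B+\tfrac34mh+Cm^2\log n\le-(n-6m)B+Cm^2\log n .$$
As $n\ge12m$, Markov's inequality gives, for all $u$,
$$\mathbb P\big(\mathcal L_\vartheta(G)+nB(\theta,\vartheta)>\mathcal L_\theta(G)+u\big)\le e^{-u/2+Cm^2\log n}.\tag{8}$$

*Step 2: one approximation of $G$.* Let $\Psi(G)=\sup_\vartheta[\mathcal L_\vartheta(G)+nB(\theta,\vartheta)]$, which is decreasing in $G$. For a fixed $\hat G\succ0$ consider the event
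$$\mathcal E(\hat G)=\big\{G\preceq(1+1/n)\hat G,\ \ \Psi(\hat G)>\mathcal L_\theta(G)+u\big\}.$$
Let $\vartheta^+$ be $\vartheta$ with its noise covariance multiplied by $1+1/n$. When $G\preceq(1+1/n)\hat G$, we have $\mathcal L_\vartheta(\hat G)\le\mathcal L_{\vartheta^+}(G)+d/2$. In addition, $nB(\theta,\vartheta)\le nB(\theta,\vartheta^+)+d/4$. Applying (8) along a deterministic sequence approaching the supremum $\Psi(\hat G)$ gives
$$\mathbb P(\mathcal E(\hat G))\le e^{-u/2+Cm^2\log n}.$$

*Step 3: locating $G$.* Take $P$ from Lemma 4. Let $O=Z+P^{-1/2}\mathcal Z$, where $\mathcal Z$ is an independent standard Gaussian matrix. Observing $O$ changes the precision of the interior from $\mathsf T(R)$ to $\mathsf T(R+P)$. The mutual information between $O$ and the interior is therefore $\mathcal I=\mathcal D(P)/2\le Cm^2\log^2n$.

With probability $0.998$, both $\|\mathcal Z\|^2\le9n$ and $G\succeq P^{-1}/5$. Then $G_0=OO^T+P^{-1}$ satisfies
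$$(100n)^{-1}G_0\preceq G\preceq100n\,G_0 .$$
Round the entries of $G_0^{-1/2}GG_0^{-1/2}$ to multiples of $n^{-4}$, subtract $n^{-3}I$ and conjugate back. The result $\hat G$ satisfies $\hat G\preceq G\preceq(1+1/n)\hat G$. It belongs to a list of at most $e^{Cm^2\log n}$ positive definite matrices that depends only on $O$.

*Step 4: change of measure.* Let $\mathcal E$ be the union of the events $\mathcal E(\hat G)$ over this list. Take $u=C_2m^2\log^2n$ with $C_2$ large. If $O$ were independent of the interior, Step 2 would bound the probability of $\mathcal E$ by $e^{-u/4}$. Data processing for relative entropy, as used by Bassily et al. (2018), then bounds its actual probability by $4(\mathcal I+\log2)/u\le0.001$.

Outside the exceptional events, $\Psi(G)\le\Psi(\hat G)\le\mathcal L_\theta(G)+u$. ∎

**Theorem 5.** *Let $\theta,\theta'$ be any stable models, with arbitrary initial states. Let $n\ge Cm\log n$ and $\delta_n=Cm^2\log^2n/n$. With probability at least $0.98$:*

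1. *least squares satisfies $B(\hat\theta,\theta)\le\delta_n$;*
2. *$\varphi_\infty(\mathbf x,\mathbf x')\ge\frac12B(\theta,\theta')-2\delta_n$;*
3. *$\varphi_\infty(\mathbf x,\mathbf x')\le2\delta_n$ if $\theta=\theta'$.*

*Proof.* Apply Proposition 4 to both series. The first claim follows from $\mathcal L_{\hat\theta}\ge\mathcal L_\theta$.

For the second, bound the first two maxima in (5) from below by their values at $\theta$ and $\theta'$. Bound the last maximum from above by Proposition 4 and the inequality $B(\theta,\vartheta)+B(\theta',\vartheta)\ge\frac12B(\theta,\theta')$.

For the third, bound the last maximum from below by its value at $\theta$, and the first two from above by Proposition 4. ∎

## 5 Lower Bounds

Our hard instances are models in which some coordinates drive the others without feedback. A large unknown coupling, shared by the two series, can then conceal their difference. In this section a series is $(x_1,\dots,x_n)$.

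### 5.1 Feed-Forward Models

Split $x_t=(u_t,y_t)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$. The input $u$ is a fixed stationary VAR($p$) process, and
$$y_t=\Phi\mathbf u_t+\xi_t,\qquad\mathbf u_t=(u_{t-1},\dots,u_{t-p}),$$
with independent standard Gaussian noise. Call this model $\theta_\Phi$. Its nonzero poles are those of $u$.

Let $g_\Phi(\omega)$ be the transfer function from the standardized innovations of $u$ to $\Phi\mathbf u_t$. Whitening by one of the two models and taking a Schur complement gives, with $g=g_{\Phi-\Phi'}$,
$$B(\theta_\Phi,\theta_{\Phi'})=\tfrac12\int\log\det\big(I+\tfrac14g^*g\big)\ge\tfrac12\int\log\big(1+\tfrac14\|g\|_F^2\big).\tag{9}$$
We reveal the entire input paths, which can only help the statistician, and write $U=[\mathbf u_1,\dots,\mathbf u_n]$.

**Lemma 5.** *Fix $\Phi_1$. Suppose that, with probability at least $0.9$ over the inputs, some $\Phi_0$ satisfies*
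$$\|\Phi_0U\|_F^2+\|(\Phi_0-\Phi_1)U'\|_F^2<0.01.\tag{10}$$
*Then for any test of the pairs $(\theta_\Phi,\theta_\Phi)$ against the pairs $(\theta_\Phi,\theta_{\Phi+\Phi_1})$, the two worst-case error probabilities sum to at least $0.8$.*

*Proof.* Give $\Phi$ independent $\mathcal N(0,\sigma^2)$ entries, and condition on inputs for which (10) can be met. Replacing $\Phi$ by $\Phi-\Phi_0$ in the alternative changes its law by at most $\|\Phi_0\|_F/(2\sigma)$ in total variation. After this replacement, for each $\Phi$, the two output laws are unit Gaussians whose means differ by less than $0.1$. As $\sigma\to\infty$, the total variation between the two mixtures thus has upper limit at most $0.1+0.05$. ∎

### 5.2 The Parametric Terms

These bounds follow the usual mixture method (Ingster and Suslina, 2003).

**Proposition 6.** *Let $d\ge2$ and $\ell\ge m$. Then $n_{\rm cmp}>m/4$ for every $\varepsilon>0$. If $\varepsilon\le1$, then also $n_{\rm cmp}\ge c\sqrt{dm}/\varepsilon^2$ and $n_{\rm est}\ge c\,dm/\varepsilon^2$.*

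*Proof.* Take $d_1=\lceil d/2\rceil$, $m_1=pd_1$ and $u$ standard white noise. All poles are zero, so the memory is $m$. Here $g_\Phi=\Phi\Omega_1$, where $\Omega_1$ stacks the blocks $e^{\mathrm ij\omega}I_{d_1}$ for $1\le j\le p$.

*Very short series.* If $2n\le m_1$, then $[U,U']$ has independent columns almost surely. It suffices to exhibit one input with this property. Put the $j$th basis vector at time $(j-1)p$ and zero elsewhere, and let the second input be this one advanced by $n$ steps. The columns are then distinct basis vectors. So the left side of (10) can be made zero for any $\Phi_1$, while (9) is unbounded in $\Phi_1$. Lemma 5 gives the first claim.

For the other claims we use two facts. First, Chernoff's bound gives $\mathbb P(\|g\|^2\le t\,\mathbb E\|g\|^2)\le\sqrt{et}$ for a nonzero centered Gaussian vector. Second, suppose that for each $\omega$ we have $\|g(\omega)\|_F^2\ge b$ with probability $0.995$. By Fubini's theorem and Markov's inequality, with probability $0.99$ this holds on half the circle, and then (9) is at least $\frac14\log(1+b/4)$.

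*Comparison.* Let $n>m/4$. Give $\Phi$ independent centered Gaussian entries of variance $\sigma^2=C\varepsilon^2/(d_2m_1)$. The two facts give $B(\theta_0,\theta_\Phi)\ge\varepsilon^2$ with probability $0.99$. Given $U$, the output rows are independent with covariance $I+\sigma^2U^TU$. The relative entropy of this mixture with respect to $\theta_0$ is at most
$$\tfrac14d_2\sigma^4\,\mathbb E\|U^TU\|_F^2\le\tfrac14d_2\sigma^4(3nm_1^2+n^2m_1)\le\frac{C\varepsilon^4n^2}{dm}.$$
By Pinsker's inequality, $(\theta_0,\theta_0)$ cannot be distinguished from $(\theta_0,\theta_\Phi)$ when $n\le c\sqrt{dm}/\varepsilon^2$.

*Estimation.* Give the entries variance $1/n$, and let $\Phi'$ be a fresh draw from the posterior. Given the data, the rows of $\Phi-\Phi'$ are centered Gaussian with covariance $2M^{-1}$, where $M=nI+UU^T$. By Cauchy–Schwarz,
$$\mathbb E\big[\|g_{\Phi-\Phi'}(\omega)\|_F^2\mid U\big]\ge\frac{2d_2m_1^2}{\operatorname{tr}\Omega_1^*M\Omega_1}.$$
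The denominator has mean $2nm_1$. Markov's inequality and the two facts give $B(\theta_\Phi,\theta_{\Phi'})\ge\frac14\log(1+c\,dm/n)$ with probability $0.99$. This exceeds $4\varepsilon^2$ when $n$ is a small enough multiple of $dm/\varepsilon^2$. A successful estimator would be within $\varepsilon^2$ of both models with probability $0.8$, contradicting the triangle inequality for $\sqrt B$. ∎

### 5.3 The Memory Term

We now place an exponentially large difference in a frequency band of width $w$. This produces a Bhattacharyya rate of about $mw$, yet the difference stays concealed up to time about $m/w$.

Let $\rho=1-w\in[1/2,1)$ and $b(\zeta)=(\zeta-\rho)/(1-\rho\zeta)$. The Laguerre functions
$$\beta_i=\sqrt{1-\rho^2}\,\frac{b^i}{1-\rho\zeta},\qquad i\ge0,$$
form an orthonormal basis of the Hardy space $H^2$ (see Wahlberg, 1991). They satisfy $\beta_ib^j=\beta_{i+j}$.

**Lemma 6.** *For integers $r\ge1$ and $s\ge0$, the projection $e_s$ of $\zeta^s(1+b)^r$ onto $b^{2r}H^2$ satisfies $\|e_s\|^2\le8w\rho^{-2s}4^{-r}$.*

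*Proof.* Let $h=1/b$, which is analytic for $|\zeta|>\rho$. Then $\|e_s\|^2$ is the sum of the squared Laurent coefficients of nonnegative index of $\zeta^sh^r(1+h)^r$. It is therefore at most the mean square of that function on the circle $|\zeta|=1/\rho$.

The map $h$ sends this circle to the circle with diameter $[-2\rho/(1+\rho^2),0]\subset[-1,0]$. There $|h|^2+|1+h|^2\le1$, so
$$|h(1+h)|^{2r}\le4^{1-r}|1+h|^2 .$$
Since $h$ is analytic at infinity, the mean of $|1+h|^2$ on $|\zeta|=1/\rho$ is at most its mean on the unit circle. That mean equals $2+2h(\infty)=2w$. ∎

**Proposition 7.** *Let $d\ge2$, $\ell\ge4m$ and $0<\varepsilon\le5$, and let $m$ exceed an absolute constant. If*
$$n\le c\min\Big(\frac\ell{\log^2m},\ \frac{m^2}{\varepsilon^2\log^4m}\Big),$$
*then the two worst-case error probabilities of any test on $\Theta_\ell$ sum to at least $0.8$.*

*Proof.* With $c_1$ a small constant, set
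$$q=\lfloor m/4\rfloor,\qquad r=\lfloor c_1q/\log^2q\rfloor,\qquad\nu=q+r-1,\qquad w=\max(2m/\ell,\ 20\varepsilon^2/r).$$
For large $m$ we have $w\le1/2$ and $\nu+1\le m/2\le p(d-1)$. The assumption on $n$ ensures $nw\le r/4$.

*The models.* Take $d_2=1$ and $d_1=d-1$. Let $u^{(j+1)}_t=u^{(j)}_{t-p}$ for $1\le j<d_1$, so that $\mathbf u_t$ lists the last $p(d-1)$ values of $u^{(1)}$. Using these entries, impose $(1-\rho\mathsf L)^\nu u^{(1)}=v$, where $\mathsf L$ is the lag operator and $v$ is standard white noise. This input has singular noise covariance, which we correct at the end. There are $\nu$ poles at $\rho$ and the others are zero, so the memory is at most $2\nu/w+m\le\ell$.

For every real polynomial $\pi$ of degree at most $\nu$, some $\Phi$ has transfer function $\zeta\,\pi(b(\zeta))$. Let $\Phi_1$ correspond to $\pi(b)=(1+b)^r$. On the unit circle $|b'|\le2/w$, so the arc where $\operatorname{Re}b\ge0$ has normalized length at least $w/4$. On that arc $|1+b|^2\ge2$. By (9), for every $\Phi$,
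$$B(\theta_\Phi,\theta_{\Phi+\Phi_1})\ge\tfrac w8(r-2)\log2\ge rw/20\ge\varepsilon^2 .$$

*The concealing shift.* For $f=\sum f_i\zeta^i\in H^2$ with real coefficients, put $v[f]=\sum f_iv_{n-1-i}$. The variables $\gamma_i=v[\beta_i]$ and $\gamma_i'=v'[\beta_i]$ are independent standard Gaussians. Consider the $4r$ equations
$$\sum_{j=0}^{q-1}\alpha_j\gamma_{i+j}=0,\qquad\sum_{j=0}^{q-1}\alpha_j\gamma'_{i+j}=\gamma'_i,\qquad0\le i<2r.\tag{11}$$
The columns of this system form a stationary sequence in $j$, with identity covariance and spectral density of trace $4r$. By Lemma 1, the smallest singular value of the system is at least $\sqrt{q/2}$ with probability $0.99$. The right side has mean squared norm $2r$. For large $m$, (11) thus has a solution with $\|\alpha\|\le1$ with probability $0.98$.

Write $\alpha(b)=\sum\alpha_jb^j$, and let $\Phi_0$ correspond to $(1+b)^r\alpha(b)$. With $s=n-t$,
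$$\Phi_0\mathbf u_t=v\big[\zeta^s(1+b)^r\alpha(b)\big],\qquad(\Phi_0-\Phi_1)\mathbf u'_t=v'\big[\zeta^s(1+b)^r(\alpha(b)-1)\big].$$
By (11), the component of $\zeta^s(1+b)^r$ along $\beta_0,\dots,\beta_{2r-1}$ contributes nothing to either expression. By Cauchy–Schwarz, the left side of (10) is then at most
$$\sum_{s=0}^{n-1}\sum_{j=0}^{q-1}\big(v[e_sb^j]^2+4v'[e_sb^j]^2\big).$$
This sum does not involve $\alpha$. By Lemma 6 and $\rho^{-1}\le4^w$, its mean is at most
$$40\,qnw\,\rho^{-2n}4^{-r}\le10\,qr\,2^{-r},$$
which tends to zero as $m$ grows. So (10) holds with probability $0.95$ for large $m$.

*Removing the singularity.* Add independent noise of variance $\eta^2$ to each delay equation. The poles are unchanged. So is the transfer function from $v$, and (9) still gives $B\ge\varepsilon^2$. As $\eta\to0$, the matrices $U,U'$ converge almost surely to those above. Since (10) is strict, it holds with probability $0.9$ for small $\eta>0$, and Lemma 5 concludes. ∎

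### 5.4 Proof of Theorem 1

If $\ell\le m^2/\varepsilon^2$, the upper bounds follow from Theorem 3 and Proposition 2. Otherwise use Theorem 5, rejecting when $\varphi_\infty>2\delta_n$, with $n$ large enough that $8\delta_n<\varepsilon^2$. In both cases $\log n\le CL$, and the series have length $n+p\le2n$.

Propositions 6 and 7 give the lower bound for comparison. When $m$ is too small for Proposition 7, $\mu\le C/\varepsilon^2$ and Proposition 6 suffices.

An estimator of accuracy $\varepsilon^2$ gives a test for separation $25\varepsilon^2$: reject when $B(\hat\theta,\hat\theta')>4\varepsilon^2$. Each error probability of this test is at most $0.2$. Proposition 7, applied with $5\varepsilon$, therefore bounds $n_{\rm est}$ too. Together with Proposition 6, this completes the proof. ∎

## 6 Series Shorter than Their Dimension

By Proposition 6, no test works uniformly on $\Theta_\ell$ at lengths up to $pd/4$, however large the separation. Success in the regime of Cuturi and Doucet's experiment therefore needs a further assumption. We consider here stable models with $I\preceq Q_\theta^{-1}(\omega)\preceq\kappa I$ for all $\omega$, and suppose that two independent stationary series are observed from each model.

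**Theorem 8.** *In this setting:*

1. *For every $\varepsilon>0$, length $p+\lceil C\kappa^2\sqrt p\,d/\varepsilon^2\rceil$ suffices to test $\theta=\theta'$ against $B\ge\varepsilon^2$ with both errors at most $1/10$.*
2. *If $\kappa\ge243$ and $\varepsilon^2\le cd$, length $c\min(d,\kappa^2d/\varepsilon^2)$ is necessary.*

For fixed $p$ and in the range of the second claim, a length $o(d)$ is thus possible exactly when $\kappa=o(\varepsilon)$. The upper bound adapts the covariance tests of Li and Chen (2012).

*Proof.* For the first claim, index each series from $1-p$ to $n$. Estimate the autocovariances by $n^{-1}\sum_{t=1}^nx_tx_{t-h}^T$ for $0\le h\le p$. A linear functional $\Lambda$ of these unbiased estimates is a Gaussian quadratic form, with variance at most $2\kappa^2\|\Lambda\|_F^2/n$.

Let $\Delta$ be the difference of the true autocovariances at these lags, and let $\delta=Q_\theta-Q_{\theta'}$. Put
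$$\mathcal J=\int\operatorname{tr}\delta\,(Q_{\theta'}^{-1}-Q_\theta^{-1})=\int\operatorname{tr}\delta\,Q_{\theta'}^{-1}\delta\,Q_\theta^{-1}.$$
The second expression gives $\mathcal J\ge\int\|\delta\|_F^2$. Since $\delta$ has degree $p$, the first gives $\mathcal J^2\le2\|\Delta\|_F^2\int\|\delta\|_F^2$. The inequality $\log\cosh(x/2)\le(\cosh x-1)/4$, applied to the logarithms of the eigenvalues of $Q_\theta^{-1}Q_{\theta'}$, gives $16B\le\mathcal J$. Hence $\|\Delta\|_F^2\ge8B$. Lemma 2 applies with $v=4\kappa^2/n$ and $D=(p+1)d^2$.

For the second claim we may assume that $d$ is large and that the length $n$ is at most $cd$. Let $h=\lfloor d/8\rfloor$ and $\tau=\kappa/81$. Take observations $x_t=3(u_t,\,y_t+\Phi u_t)$, independent over time, with independent components
$$u_t\sim\mathcal N(0,\tau I_{d-4h}),\qquad y_t\sim\mathcal N(0,2I_{4h}+\sigma S),\qquad S=\begin{pmatrix}0&O\\O^T&0\end{pmatrix}.$$
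Here $O$ is the real representation of a Haar unitary $h\times h$ matrix $\mathcal U$. The matrix $\Phi$ has independent $\mathcal N(0,1/d)$ entries and is shared by both models.

The first model has $\sigma=0$. The second has either $\sigma=0$ or $\sigma^2=C\varepsilon^2/d\le1$, and in the latter case $B\ge\varepsilon^2$. With probability $0.99$ we have $\|\Phi\|\le2$, and then both models satisfy the spectral bounds.

Let $U$ collect the $4n$ observed vectors $u_t$. With probability $0.99$, $U^TU/d\succeq\tau I/4$. Given such a $U$, the matrix $\Phi U$ is white noise of variance $\tau/4$ plus an independent Gaussian matrix. The problem is therefore at least as hard as testing $\mathcal N(0,I)$ against $\mathcal N(0,I+\alpha S)$ from $2n$ independent samples, with $\alpha=\sigma/(2+\tau/4)$.

Under the null hypothesis, the likelihood ratio of that mixture has second moment
$$\mathbb E\det(I-\alpha^2SS')^{-n}=\mathbb E\,|\det(I-\alpha^2\mathcal U)|^{-4n}\le(1-\alpha^4)^{-4n^2},$$
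where $S'$ is an independent copy of $S$. For the inequality, expand $\det(I-\alpha^2\mathcal U)^{-2n}$ by the Cauchy identity $\prod_{i,j}(1-x_iy_j)^{-1}=\sum_\lambda s_\lambda(x)s_\lambda(y)$ (Macdonald, 1995). Then use the orthonormality of the nonzero characters $s_\lambda(\mathcal U)$, and apply the identity again.

The bound is close to one when $n\alpha^2\le c$. No test therefore succeeds for $n\le c\kappa^2d/\varepsilon^2$. ∎

## 7 Conclusion and Discussion

For stationary Gaussian VAR models in dimension at least two, comparison is easier than estimation exactly when the memory is below $pd^2/\varepsilon^2$, up to logarithmic factors. The gain reaches a factor $\sqrt p\,d$ and needs no conditioning assumption. Over all stable models, a limit of the autoregressive kernel is optimal up to logarithms.

We have not closed the logarithmic gaps in Theorem 1, and its lower bounds do not cover scalar series. The choice between our two tests uses a known bound on the memory, so an adaptive test would be of interest. The proofs of Section 4 rely on Gaussian noise and a fully observed state. We do not know the corresponding rates for hidden-state models or for the kernelized autoregressions of Cuturi and Doucet.
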